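# The Exact Convergence Threshold of DReLU-based Semantics for Quantitative Bipolar Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantics ddrl and its non-smooth version drl evaluate a Quantitative Bipolar Argumentation Framework (QBAF) by an iteration in which a parameter $\gamma$ weighs attacks and supports. For in-degree at most $d$, Alfano et al. showed that ddrl converges if $\gamma<2/(3d)$ in its sum variant, and if $\gamma<1/d$ in its max variant. We determine the exact threshold. For every $d\ge2$ and every smoothing parameter $k\in[100,\infty]$, a range that includes ddrl ($k=100$) and drl ($k=\infty$), we give a formula for a number $\gamma^*$ such that all QBAFs of in-degree at most $d$ converge if and only if $\gamma\le\gamma^*$. For ddrl, the guarantees rise to $0.93/d$ and $1.21/d$, and both constants are within 1% of the best ones valid for all $d$. Moreover, for every fixed rational $\gamma>\gamma^*$ (and integer or infinite $k$), deciding convergence is PSPACE-hard and finding an approximate fixed point is PPAD-hard.

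## 1 Introduction

Abstract argumentation describes a dispute as a graph of arguments and attacks [Dung, 1995]. A *Quantitative Bipolar Argumentation Framework* (QBAF) also has supports, and gives each argument an initial strength in $[0,1]$. Under a *modular semantics* [Mossakowski and Neuhaus, 2018], each strength is repeatedly recomputed from those of the attackers and supporters, and the limit is taken as the final strength. On cyclic graphs the limit need not exist.

Alfano et al. [2026a] introduced two modular semantics, drl and ddrl, that discount a majority according to how contested it is. Both have a variant $q\in\{\mathrm{sum},\max\}$ and a weight $\gamma$. A larger $\gamma$ lets the debate move strengths further from their initial values, so it matters how large $\gamma$ can safely be. Their main result (Theorem 2) is that ddrl converges on QBAFs of in-degree at most $d$ if $\gamma<2/(3d)$ for $q=\mathrm{sum}$, and if $\gamma<1/d$ for $q=\max$.

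A revised version [Alfano et al., 2026b, Proposition 1] gives a finer condition for drl, which counts the attackers and supporters of an argument within its strongly connected component. In terms of $d$ alone, it yields $\gamma<2/(3d-2)$ and $\gamma<2/(2d-1)$. The same Lipschitz estimate gives these two bounds for ddrl.

These bounds multiply the largest slope of the aggregation function by the largest slope of the influence function. Under ddrl, however, the two worst cases exclude each other.

**Example 1.** Consider an argument with one strong supporter and 19 attackers. Its aggregate is most sensitive to the attackers when their strengths are almost $0$. But an argument of strength almost $0$ lies on a flat part of the influence function, so it hardly reacts to its own attackers and supporters.

For $d=20$ and $q=\mathrm{sum}$, the two known bounds are about $0.0333$ and $0.0345$. We will see that ddrl always converges for $\gamma\le0.0465$, and can diverge for $\gamma=0.0468$. □

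**Contributions.** We assume $d\ge2$, disjoint attack and support relations, and a smoothing parameter $k\in[100,\infty]$.

- We define a *critical weight* $\gamma^*$ and prove convergence for all $\gamma\le\gamma^*$. For every $\gamma>\gamma^*$, we construct a QBAF of in-degree at most $d$ that diverges from its own initial strengths (Theorem 1).
- For ddrl, we show that $\gamma^*$ exceeds both known bounds for every $d$, and is at least $0.93/d$ (sum) or $1.21/d$ (max). For drl, the bounds of the revised version turn out to be optimal, and convergence also holds at equality (Propositions 1 and 2).
- For every fixed rational $\gamma>\gamma^*$ and integer or infinite $k$, we prove that deciding convergence is PSPACE-hard and that finding an approximate fixed point is PPAD-hard (Theorem 2).

All proofs are in the Appendix.

## 2 Preliminaries

**Definition 1 (QBAF).** A QBAF is a tuple $\langle A,R,S,\tau\rangle$, where $A$ is a finite set of arguments, $R,S\subseteq A\times A$ are disjoint attack and support relations, and $\tau:A\to[0,1]$ gives the initial strengths.

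The *parents* of an argument are its attackers and supporters. The *in-degree* of a QBAF is the largest number of parents of an argument. We write $\|\cdot\|$ for the maximum norm.

**Aggregation.** If the strengths of the supporters of an argument sum to $p$, and those of its attackers sum to $r$, its aggregate is

$$\delta(p,r)=\frac{(p-r)\,|p-r|}{q(p,r)},\qquad \delta(0,0)=0.$$

The function $\delta$ is Lipschitz, is $C^1$ away from the origin, and satisfies $\delta(r,p)=-\delta(p,r)$. For $p\ge r$, $p>0$ and $u=r/p$, we have

$$\delta=p\,f(u),\qquad \partial_r\delta=-\mu(u),\qquad \partial_p\delta=\nu(u),$$

with the following functions.

| $q$ | $f(u)$ | $\mu(u)$ | $\nu(u)$ | $c=\mu(0)$ |
|---|---|---|---|---|
| sum | $\frac{(1-u)^2}{1+u}$ | $\frac{4}{(1+u)^2}-1$ | $1-\frac{4u^2}{(1+u)^2}$ | $3$ |
| max | $(1-u)^2$ | $2(1-u)$ | $1-u^2$ | $2$ |

On $[0,1]$, both $\mu$ and $\nu$ are nonnegative and decreasing, $\nu\le1$, and $\nu-u\mu=f\ge0$.

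**Influence.** For $0<k<\infty$, let

$$\varphi(z)=\frac1{2k}\ln\frac{1+e^{2kz}}{1+e^{2k(z-1)}}.$$

This is $(\mathsf{dDReLU}_k(2z-1)+1)/2$ in the notation of Alfano et al. [2026a]. It is an analytic increasing bijection from $\mathbb R$ to $(0,1)$, and

$$\varphi'(z)=\frac{\sinh k}{\cosh k+\cosh(2kz-k)}=w(\varphi(z)),\qquad
w(x)=\frac{(1-e^{-2kx})(1-e^{-2k(1-x)})}{1-e^{-2k}}.\tag{1}$$

Thus $w(x)$ is the slope of the influence function at an argument of strength $x$. The function $w$ is strictly concave and satisfies $w(x)\le1-e^{-2kx}$.

For $k=\infty$, let $\varphi(z)=\min\{1,\max\{0,z\}\}$, and let $w$ be $1$ on $(0,1)$ and $0$ at the endpoints.

For all $k$, the function $\varphi$ is 1-Lipschitz with $\varphi(1/2)=1/2$, and $w$ is concave with $w(0)=0$ and $w(x)=w(1-x)$. For $k\ge100$ we also have $\varphi(1)>0.99$ and

$$w(x)\ge1-e^{-200x}-e^{-200(1-x)}.\tag{2}$$

**Semantics.** Throughout, $g=\gamma/2$. For $\rho\in[0,1]^A$, let $\delta_a(\rho)$ be the aggregate of $a$ under $\rho$. The update function is

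$$F(\rho)(a)=\varphi\big(\tau_a+g\,\delta_a(\rho)\big).$$

The *computation* is the sequence $\rho^0=\tau$, $\rho^{i+1}=F(\rho^i)$. The semantics ddrl is the case $k=100$, and drl is the case $k=\infty$.

## 3 The Critical Weight

Among the attackers and the supporters of an argument, call the side with the larger total strength the *majority*, and the other side the *minority*. A profile records the size and the mean strength of each side.

**Definition 2 (Critical weight).** A *profile* is a tuple $(m,n,x,y)$ of integers $m\ge0$, $n\ge1$ with $m+n\le d$, and reals $x\in[0,1]$, $y\in(0,1]$, such that $u=\frac{mx}{ny}\le1$. Its *gain* is

$$\Psi=m\,\mu(u)\,w(x)+n\,\nu(u)\,w(y).$$

Let $\Lambda$ be the supremum of all gains. The *critical weight* is $\gamma^*=\gamma^*(q,k,d)=2/\Lambda$.

The gain expresses the trade-off of Example 1: as $x$ approaches $0$, the factor $\mu(u)$ grows but, for finite $k$, the factor $w(x)$ vanishes. We first compare $\gamma^*$ with the best known bound.

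**Proposition 1.** *Let $d\ge2$. Then $\gamma^*\ge\frac{2}{c(d-1)+1}$, with equality if and only if $k=\infty$.*

For ddrl, the gap is a constant factor even as $d$ grows.

**Proposition 2.** *Let $k=100$ and $d\ge2$.*

1. *For $q=\mathrm{sum}$, we have $\gamma^*\ge0.93/d$. If $4$ divides $d$, then $\gamma^*<0.935/d$.*
2. *For $q=\max$, we have $\gamma^*\ge1.21/d$. If $5$ divides $d$, then $\gamma^*<1.22/d$.*

**Example 2.** For ddrl and $d=20$, the bounds on $\gamma$ are as follows (the first two columns are rounded).

| $q$ | Alfano et al. [2026a] | Alfano et al. [2026b] | $\gamma^*$ |
|---|---|---|---|
| sum | $0.0333$ | $0.0345$ | in $[0.0465,\,0.04675)$ |
| max | $0.0500$ | $0.0513$ | in $[0.0605,\,0.0610)$ |

□

## 4 Convergence Analysis

Our main result is that the critical weight is exactly where guaranteed convergence ends.

**Theorem 1.** *Let $q\in\{\mathrm{sum},\max\}$, $d\ge2$, $k\in[100,\infty]$ and $\gamma>0$.*

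1. *If $\gamma\le\gamma^*$, then for every QBAF of in-degree at most $d$, the function $F$ has a unique fixed point $\rho^*$. The iteration converges to $\rho^*$ from every starting point, and $\|\rho^i-\rho^*\|\le\gamma d\,(\gamma/\gamma^*)^{i-1}$ for $i\ge1$.*
2. *If $\gamma>\gamma^*$, there is a QBAF of in-degree at most $d$ whose computation, started at $\rho^0=\tau$, diverges.*

For the first item, we measure distances between the inputs of $\varphi$ instead of between strengths. For the second, we repeat a profile with $g\Psi>1$ along a chain, so that every layer amplifies small deviations, and close the chain with a change of sign. The delicate point is that the initial strengths this requires must lie in $[0,1]$.

**Example 3.** Alfano et al. [2026a] observe that ddrl with $\gamma=2/3$ converges on one QBAF with $d=2$, although their theorem does not apply. For $q=\max$, Proposition 1 gives $\gamma^*>2/3$, so this happens on every QBAF with $d=2$. □

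The analysis also shows that one claim of that paper needs a restriction on $\gamma$.

**Example 4.** Theorem 3 of Alfano et al. [2026a] asserts that ddrl converges for every $\gamma$ if each argument lies on at most one cycle. However, a single self-attacking argument with initial strength $1$ diverges for every $\gamma\ge2.02$ (see the end of Appendix C). □

## 5 Complexity Beyond the Threshold

Above $\gamma^*$, one might still hope to recognize the convergent QBAFs efficiently, or to find a fixed point by another method, such as damping or a continuous model. Both tasks become hard immediately. Call $\rho\in[0,1]^A$ an *$\varepsilon$-fixed point* if $\|F(\rho)-\rho\|\le\varepsilon$.

**Theorem 2.** *Fix $q\in\{\mathrm{sum},\max\}$, $d\ge2$, $k\in\{100,101,\dots\}\cup\{\infty\}$ and a rational $\gamma>0$. Consider QBAFs of in-degree at most $d$ with rational initial strengths.*

1. *If $\gamma\le\gamma^*$, an $\varepsilon$-fixed point can be found in time polynomial in the input size and $1/\varepsilon$.*
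2. *If $\gamma>\gamma^*$, there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-fixed point is PPAD-hard.*
3. *If $\gamma>\gamma^*$, deciding whether the computation converges is PSPACE-hard.*

**Example 5.** For drl and $d=2$, we have $\gamma^*=1/2$ (sum) and $\gamma^*=2/3$ (max). With the usual choice $\gamma=1$, both problems are therefore hard even when no argument has more than two parents. □

## 6 Discussion and Conclusion

In-degree conditions and divergence examples for modular semantics go back to Mossakowski and Neuhaus [2018]. Potyka [2019] derived such conditions from the contraction principle, and Potyka [2021] gave an example showing that the condition for the MLP-based semantics is nearly tight. The observation that the constant $c$ applies only to the minority is due to Alfano et al. [2026b]. Wang and Shen [2026] take another route and design semantics that converge on all graphs.

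Our change of variables is an instance of the potential method used for correlation decay in spin systems [Li et al., 2013]. The coincidence of a convergence threshold with a hardness threshold parallels the results of Weitz [2006] and Sly [2010] on the hard-core model. Our PPAD reduction starts from the Pure-Circuit problem of Deligkas et al. [2022].

Theorem 1 is optimal among guarantees that depend only on the in-degree. It does not subsume conditions that inspect the graph or the initial strengths, such as those of Alfano et al. [2026b]. By Theorem 2, however, no polynomial-time condition characterizes convergence above $\gamma^*$ unless P = PSPACE. We leave open the exact threshold for $k<100$, and for the variant that uses the quadratic energy influence function.

## Appendix

### A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Every profile satisfies
$$\Psi\le(cm+n)\max w\le(c(d-1)+1)\max w.$$
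For finite $k$, we have $\max w=\tanh(k/2)<1$. For $k=\infty$, the gain of $(d-1,1,x,1/2)$ tends to $c(d-1)+1$ as $x\downarrow0$. ∎

For $k=\infty$ the supremum is not attained, because this would require $m=d-1\ge1$, $x>0$ and $u=0$ at once.

**Proof of Proposition 2.** Let $(\lambda,b)=(2.15,\,1.186)$ for sum, and $(\lambda,b)=(1.65,\,0.672)$ for max. We claim that for all $u,x,y\in[0,1]$,

$$w(y)-\lambda\le-by,\qquad u\big(\mu(u)w(x)-\lambda\big)\le bx.\tag{3}$$

Given (3), a profile with $u>0$ satisfies
$$\Psi-\lambda(m+n)\le \frac{bmx}{u}-bny=0.$$
A profile with $u=0$ has $m=0$ or $x=0$, so $\Psi\le n$. Hence $\Lambda\le\lambda d$, which gives the lower bounds on $\gamma^*$.

For the first inequality in (3), maximizing over $y$ gives
$$by+w(y)\le by+1-e^{-200(1-y)}\le1+b-\tfrac b{200}\left(1+\ln\tfrac{200}b\right).$$
The right side is less than $2.1497$ for sum and less than $1.6496$ for max.

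For the second inequality, put $v=1-e^{-200x}\ge w(x)$. Then $bx=\omega(v)^2$, where
$$\omega(v)=\sqrt{\tfrac b{200}\ln\tfrac1{1-v}}.$$
If $v\le1/2$, then $\mu(u)v<\lambda$ and we are done. For $v\ge1/2$, define

$$\sigma(v)=\frac{2\sqrt v-\sqrt{0.9975\,(v+\lambda)}}{\sqrt{2.1}}\ \ (\mathrm{sum}),\qquad
\sigma(v)=\frac{2v-\lambda}{\sqrt{8v}}\ \ (\max).$$

Then $u(\mu(u)v-\lambda)\le\max\{\sigma(v),0\}^2$. For max, this follows by maximizing a quadratic over $u\ge0$. For sum, use $(1+u)^2\ge0.9975+2.1u$ and maximize $\frac{4vu}{0.9975+2.1u}-(v+\lambda)u$ over $u\ge0$.

It remains to show that $\omega\ge\sigma$ on $[1/2,1)$. There $\omega$ is convex, because $\ln\frac1{1-v}>\frac12$, and $\sigma$ is concave. The convex function $10^3(\omega-\sigma)$ takes the following values, each with error below $0.01$.

| $q$ | points $v$ | values |
|---|---|---|
| sum | $0.95,\ 0.96,\ 0.97$ | $1.57,\ 1.33,\ 2.30$ |
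| max | $0.97,\ 0.98,\ 0.99$ | $4.44,\ 3.93,\ 7.13$ |

A convex function with values $f_1\ge f_2\le f_3$ at three equally spaced points is everywhere at least $2f_2-\max\{f_1,f_3\}$. This is positive in both rows, which proves (3).

For the upper bounds on $\gamma^*$, the profile $(3d/4,\,d/4,\,0.016,\,0.975)$ has gain above $2.14\,d$ for sum. The profile $(4d/5,\,d/5,\,0.019,\,0.97)$ has gain above $1.6398\,d$ for max. ∎

### B. Proof of Theorem 1(1)

Define $G:\mathbb R^A\to\mathbb R^A$ by $G(z)_a=\tau_a+g\,\delta_a(\varphi(z))$, where $\varphi$ acts on each coordinate. Then $F\circ\varphi=\varphi\circ G$.

**Lemma 1.** *If the in-degree is at most $d$, then $\|G(z')-G(z)\|<g\Lambda\,\|z'-z\|$ for all $z\ne z'$.*

*Proof.* Let $\ell=\|z'-z\|$. Coordinates of $G$ for arguments without parents are constant, so fix an argument $a$ that has a parent. Let $e\in\mathbb R^A$ be $1$ on its supporters, $-1$ on its attackers and $0$ elsewhere. Put $\chi(t)=\delta_a(\varphi(z+te))$. By monotonicity of $\delta$ and $\varphi$,
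$$G(z')_a-G(z)_a\le g\,(\chi(\ell)-\chi(0)).$$

The function $\chi$ is Lipschitz. At all but finitely many $t$, either $\chi$ is locally zero, or the parent strengths $x_b=\varphi(z_b+te_b)$ are not all zero. In the latter case
$$\chi'(t)=\mu(u)\sum_{b\text{ in the minority}}w(x_b)+\nu(u)\sum_{b\text{ in the majority}}w(x_b),$$
where $u$ is the ratio of the two totals and ties are broken arbitrarily. Replacing the strengths on each side by their mean leaves $u$ unchanged. By concavity of $w$, the derivative $\chi'(t)$ is therefore at most the gain of a profile. So $\chi'\le\Lambda$ almost everywhere.

If $k=\infty$, then $\chi'<\Lambda$ almost everywhere, since no profile attains $\Lambda$. Let $k$ be finite. Total support minus total attack is strictly increasing in $t$, so $\chi$ is analytic on $\mathbb R$ minus at most one point. If $\chi'=\Lambda$ on an interval, then $\chi'=\Lambda$ on a half-line. This is impossible because $|\chi|\le d$.

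In both cases $\chi(\ell)-\chi(0)<\Lambda\ell$. Exchanging $z$ and $z'$ completes the proof. ∎

Let $\gamma\le\gamma^*$, that is, $g\Lambda\le1$. Then $G$ strictly decreases distances, and it maps the box $[-gd,1+gd]^A$ into itself. A self-map of a compact metric space that strictly decreases all nonzero distances has a unique fixed point, and every orbit converges to it [Edelstein, 1962]. Call this point $z^*$.

For any $\rho^0$, put $z^1_a=\tau_a+g\,\delta_a(\rho^0)$. Then $\rho^i=\varphi(G^{i-1}(z^1))$ converges to $\rho^*=\varphi(z^*)$. As this limit does not depend on $\rho^0$, it is the only fixed point of $F$. The error bound follows from Lemma 1 and $\|z^1-z^*\|\le2gd$. ∎

### C. Proof of Theorem 1(2)

Assume $g\Lambda>1$. Here and in Appendix D we distinguish **Case I**, where $gd<1.01$ and hence $g<0.505$, from **Case II**, where $gd\ge1.01$.

**Parallel edges.** Our constructions let one argument attack (or support) another several times, and count parents with multiplicity. To obtain an ordinary QBAF, replace every argument by $d$ copies with the same initial strength. Replace an edge of multiplicity $j$ by edges from the first $j$ copies of its source to all copies of its target.

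This preserves the in-degree, and every copy follows the computation of its original. In an $\varepsilon$-fixed point, copies differ by at most $2\varepsilon$, so the first copies form an $O(\varepsilon)$-fixed point of the original framework.

**Blocks.** A *block* of depth $T$ consists of layers $1,\dots,T$ of arguments with initial strengths in $[0,1]$. Each argument has at most $d$ parents, all in the preceding layer. Layer $0$ consists of external *inputs*, and layer $T$ is a single *output*. The strength of the output at step $t+T$ is then a fixed function of the input strengths at step $t$. We identify a block with this function.

**Lemma 2.** *In Case I there is a profile with $g\Psi>1$, $m\ge1$, $x=\varphi(z_x)$ and $y=\varphi(z_y)$, where $0<z_x\le\frac12\le z_y<1$, such that $D=\delta(ny,mx)\ge0$ satisfies*
$$z_x+gD\le1,\qquad z_y-gD\ge0.$$

*Proof.* For $k=\infty$, take $(d-1,1,x,1/2)$ with $x>0$ small and rational. Then $gD\le g/2<0.26$, and the claims follow.

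Let $k$ be finite. Replacing $x$ by $\min\{x,1-x\}$ and $y$ by $\max\{y,1-y\}$ does not decrease the gain. By compactness, $\Lambda$ is therefore attained by a profile with $x\le\frac12\le y$. Fix such a profile.

The test profile $(\lceil d/2\rceil,\lfloor d/2\rfloor,0.025,0.97)$ has ratio below $0.052$, and by (2) both of its $w$-values exceed $0.993$. This gives $\Lambda\ge\ell d$, with $\ell=1.78$ for sum and $\ell=1.43$ for max. We draw two consequences for the optimal profile.

- Since $\nu(u)w(y)\le1$, we must have $\mu(u)w(x)\ge\ell$. Hence $w(x)>1/2$ and $u<0.3$.
- Since $\ell d\le cm+n\le d+(c-1)m$, we have $m\ge0.39d$ and $n\le0.61d$.

Scaling $x$ and $y$ down by a common factor preserves $u$ and cannot increase the gain. Differentiating in this factor and using $mx=uny$ gives
$$\nu(u)\,w'(1-y)\le u\mu(u)\,w'(x)\le\nu(u)\,w'(x).$$
As $\nu(u)>0$ and $w'$ is strictly decreasing, $x\le1-y\le\frac12$. So $w(y)\ge w(x)>1/2$. By (1), $\varphi'<1/2$ outside $(0,1)$, and thus $0<z_x\le\frac12\le z_y<1$.

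Since $\varphi$ is 1-Lipschitz and fixes $1/2$, we have $z_x\le x$ and $z_y\ge y$. Moreover,
$$gD=gny\,f(u)\le0.62\,y(1-u)^2,\qquad x=\frac{uny}{m}\le1.57u.$$
Hence $z_y-gD>0$ and $z_x+gD\le1.57u+0.62(1-u)^2$. The last expression is convex in $u$, and is below $1$ at both $u=0$ and $u=0.3$. ∎

**Lemma 3 (Inverter).** *There is a block with one input whose function $H$ is non-increasing and has a fixed point $\xi\in(0,\frac12]$ with $H'(\xi)<-1$. The initial strength of its output differs from $\xi$.*

*Proof. Case I.* Take the profile of Lemma 2. Put $\zeta=0.3$ and $\xi=\varphi(\zeta)\in[0.3,0.5)$. Layer $i\le L$ contains two arguments $a_i$ and $s_i$, and layer $L+1$ is the output $o$.

| argument | supporters | attackers | initial strength |
|---|---|---|---|
| $a_1$ | none | the input | $z_x+g\xi$ |
| $s_1$ | the input | none | $z_y-g\xi$ |
| $a_{i+1}$ | $a_i$, $m$ times | $s_i$, $n$ times | $z_x+gD$ |
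| $s_{i+1}$ | $s_i$, $n$ times | $a_i$, $m$ times | $z_y-gD$ |
| $o$ | $a_L$ | none | $\zeta-gx$ |

All initial strengths lie in $[0,1]$, by Lemma 2 and because $g\xi,gx<0.26$. Also $\tau_o<\zeta\le\xi$. Define
$$X(t)=\varphi(z_x-gt),\qquad Y(t)=\varphi(z_y+gt),\qquad h(t)=\delta\big(nY(t),mX(t)\big)-D.$$
The function $h$ is non-decreasing, with $h(0)=0$ and $h'(0)=g\Psi>1$.

By induction and the antisymmetry of $\delta$, the input $\xi+t$ produces the strengths $X(h^{i-1}(t))$ and $Y(h^{i-1}(t))$ at $a_i$ and $s_i$. Therefore
$$H(\xi+t)=\varphi\Big(\zeta+g\big(X(h^{L-1}(t))-x\big)\Big).$$
This function is non-increasing and fixes $\xi$. Its derivative
$$H'(\xi)=-g^2\,w(\xi)\,w(x)\,(g\Psi)^{L-1}$$
is less than $-1$ for large $L$.

*Case II.* Let $j$ be the least integer with $j\ge2$ and $\kappa:=jg\ge1.01$. Then $j\le d$. The block is a single argument of initial strength $1$, attacked $j$ times by the input, so $H(v)=\varphi(1-\kappa v)$.

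Since $H(\frac1{2\kappa})=\frac12$ and $H(\frac12)\le\frac12$, the fixed point $\xi$ lies in $[\frac1{2\kappa},\frac12]$. The function $w$ is non-decreasing on $[0,\frac12]$, and $w(v)/v$ is non-increasing by concavity. With (2), this gives
$$-H'(\xi)=\kappa\,w(\xi)\ge\kappa\,w\!\left(\tfrac1{2\kappa}\right)\ge1.01\,w\!\left(\tfrac1{2.02}\right)>1.$$
For later use, put $\zeta=1-\kappa\xi$, so that again $\xi=\varphi(\zeta)$. ∎

To prove Theorem 1(2), identify the input of this block with its output $o$. If $T$ is the depth, then $\rho^{iT}(o)=H^i(\tau_o)$.

As $H$ is continuous and non-increasing, its only fixed point $\xi$ is the only possible limit of this sequence. Monotonicity and $H'(\xi)<0$ imply that $H(v)\ne\xi$ for $v\ne\xi$, so the sequence never equals $\xi$. Finally, $|H(v)-\xi|>|v-\xi|$ for all $v\neq\xi$ near $\xi$. So the sequence does not converge. ∎

The argument of Case II used only $\kappa\ge1.01$. Taking $j=1$ and $\kappa=g$ proves the claim of Example 4.

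### D. Proof of Theorem 2

**Proof of item 1.** By Lemma 1, $G$ is 1-Lipschitz, and it is bounded by the constant $1+gd$. For $\lambda\in(0,\frac12)$, the map $(1-\lambda)G$ is a contraction with factor $1-\lambda$. Iterating it $O(\lambda^{-1}\log\lambda^{-1})$ times, with rounding error at most $\lambda^2$ per step, yields $z$ with $\|G(z)-z\|=O(\lambda)$. Then $\varphi(z)$, rounded to precision $\lambda$, is an $O(\lambda)$-fixed point of $F$. ∎

From now on $\gamma>\gamma^*$, and $H,\xi,\zeta$ are as in Lemma 3 and its proof. We turn the inverter into logical gates.

**Lemma 4 (Restorers).** *There are levels $v_-<\xi<v_+$ in $[0,1]$ and non-decreasing one-input blocks $Q_1,Q_2,\dots$ with the following property. On every compact interval in $[0,\xi)$ (resp., $(\xi,1]$), the functions $Q_i$ converge uniformly to $v_-$ (resp., $v_+$), and their Lipschitz constants tend to $0$.*

*Proof.* The map $P=H\circ H$ is a non-decreasing Lipschitz self-map of $[0,1]$, with $P(\xi)=\xi$ and $P'(\xi)>1$. It therefore has nearest fixed points $v_-<\xi<v_+$. On $(\xi,v_+)$ we have $P(v)>v$, and $P^i\to v_+$ uniformly on compact subsets. We argue to the right of $\xi$, as the left side is symmetric.

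*Case II, $k=\infty$.* Here $P(v)=\varphi(\xi+\kappa^2(v-\xi))$, so $Q_i=P^i$ works.

*Case II, $k$ finite.* We use two facts about $C^3$ maps with nonvanishing derivative [Singer, 1978]. A negative Schwarzian derivative is preserved under composition, and it prevents the absolute value of the derivative from having a local minimum.

The Schwarzian derivative of $\varphi$ is $-2\sqrt{\varphi'}\,(1/\sqrt{\varphi'})''$. It is negative by (1), because $t\mapsto\sqrt{\cosh k+\cosh t}$ has positive second derivative. Hence $P'$ has no local minimum.

By the mean value theorem, $P'(v_0)=1$ for some $v_0\in(\xi,v_+)$. Since $P'(\xi)>1$, it follows that $P'<1$ on $(v_0,1]$. So $v_+$ attracts all of $(\xi,1]$, and $P$ is a contraction near $v_+$. Again $Q_i=P^i$ works.

*Case I.* We first show that the Lipschitz constants of $P^i$ tend to $0$ on compact intervals in $(\xi,v_+)$.

On some interval $[v_0,v_+]$ with $\xi<v_0<v_+$, the map $P$ agrees with a $C^2$ function. For $k=\infty$, this holds because $P$ is continuous and piecewise rational with finitely many pieces. For finite $k$, the function $h$ is strictly increasing, so each occurrence of $\delta$ in $P$ changes branch at most once, and both branches are analytic for $p,r>0$.

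The left derivative of $P$ at $v_+$ is at most $1$. If it is less than $1$, then $P$ is a contraction on a left neighbourhood of $v_+$, which suffices. Otherwise, choose $v_0$ so close to $v_+$ that $\ln P'$ is Lipschitz on $[v_0,v_+]$, say with constant $C$. For $v\in[v_0,v_+)$, the intervals $P^i([v,P(v)])$ have disjoint interiors, so their total length is at most $1$. By the chain rule, $\ln(P^i)'$ varies by at most $C$ on $[v,P(v)]$. The mean value theorem then gives
$$(P^i)'(v)\le e^C\,\frac{P^{i+1}(v)-P^i(v)}{P(v)-v}.$$
The right side tends to $0$ uniformly on compact subsets of $[v_0,v_+)$. Every compact interval in $(\xi,v_+)$ is mapped into such a subset by a fixed iterate of $P$, which proves the claim.

Now let $E$ be the block of depth $1$ whose argument has initial strength $\zeta-g\xi\in[0,1]$ and is supported once by the input. The function $E(v)=\varphi(\zeta+g(v-\xi))$ fixes $\xi$, preserves each side of $\xi$, and is $g$-Lipschitz with $g<1$. Choose $i_0$ with $E^{i_0}([0,1])\subset(v_-,v_+)$, and put $Q_i=P^i\circ E^{i_0}$. ∎

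**Gates.** We have $\zeta+2g\xi\in(0,1]$. Indeed, in Case I this number lies in $(0.3,0.805)$. In Case II it equals $1-(j-2)g\xi$, where $0\le(j-2)g<1.01$.

We can therefore choose rationals $\theta_1<\theta_2$ slightly below $2\xi$ such that $\zeta+g\theta_l\in[0,1]$ for $l=1,2$, and both lie in $(2v_-,2v_+)$, strictly on the same side of $v_-+v_+$. Choose $\eta>0$ such that $2\eta<\theta_2-\theta_1$ and both $\theta_l$ are at distance more than $3\eta$ from $2v_-$, $v_-+v_+$ and $2v_+$.

The *gate* $\Gamma_l$ is a block with two inputs. Both attack an argument of initial strength $\zeta+g\theta_l$, which feeds $Q_i$. If the input strengths sum to $s$, the output is $Q_i(\varphi(\zeta+g(\theta_l-s)))$. By Lemma 4, we can fix $i$ so large that the following hold.

- **(G1)** For all $s\in[0,2]$, the output lies in $J=(v_--\eta,\,v_++\eta)$.
- **(G2)** The output is at distance less than $\eta$ from $v_+$ if $s\le\theta_l-\eta$, and from $v_-$ if $s\ge\theta_l+\eta$.
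- **(G3)** On each of these two ranges of $s$, the Lipschitz constant is less than $1/4$.

For $k=\infty$, all initial strengths used so far are rational. For finite $k$, the output is a $C^1$ function of $s$ and the initial strengths, so (G1)–(G3) survive replacing the latter by nearby rationals in $[0,1]$.

Exactly one of the two levels $v\in\{v_-,v_+\}$ has $2v$ on the same side of the thresholds as $v_-+v_+$. Call a strength *true* if it is at distance less than $\eta$ from that level, and *false* if it is at distance less than $\eta$ from the other. By (G2), both gates compute NOR in the following sense:

- two false inputs give a true output;
- one true input and one input in $J$ give a false output.

Using the same argument for both inputs gives NOT.

**Proof of item 2.** An instance of Pure-Circuit is a set of variables, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two kinds of gates.

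- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [Deligkas et al., 2022, Theorem 2.1].

Implement NOR by $\Gamma_1$. To implement PURIFY, negate the input once with $\Gamma_1$ and once with $\Gamma_2$, and then negate each result with $\Gamma_1$.

The gates have constant size and the update is Lipschitz. Hence, in an $\varepsilon$-fixed point, each gate output is within $O(\varepsilon)$ of the gate's function of its inputs. Conditions (G1) and (G2) are strict inequalities on compact sets. They therefore hold in every $\varepsilon$-fixed point, for some $\varepsilon>0$ independent of the instance.

Decode true as $1$, false as $0$, and every other strength as $\bot$. By (G1), all variables have strength in $J$. So the NOR constraints hold, and PURIFY copies Boolean inputs. The first two gates of a PURIFY see the same sum $s$, which is at distance at least $\eta$ from $\theta_1$ or from $\theta_2$. Hence at least one of the two outputs is Boolean. ∎

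For item 3, we must start a simulation in a prescribed state, although the initial strengths inside the gates are already fixed. The next lemma supplies reset signals.

**Lemma 5 (Clocks).** *For every $W$ there is a $t_0$ with the following property. For each $0\le i<W$ and each truth value $\beta$, some acyclic QBAF of in-degree at most $d$ with rational initial strengths has an argument that is $\beta$ at step $t_0+i$ and $\neg\beta$ at all later steps.*

*Proof.* An argument with no parents and initial strength $1$ always has strength above $0.99$. Let it support $d$ times an argument $e_1$ of initial strength $0$, and attack $d$ times an argument $e_2$ of initial strength $0.6$. At step $0$, $e_1$ is below $\xi$ and $e_2$ is above $\xi$. At all later steps the sides are reversed:

- In Case I, $gd>1/3$ because $g\Lambda>1$ and $\Lambda\le3d$. So $e_1$ is at least $\varphi(0.33)>\xi$, and $e_2$ is at most $\varphi(0.27)<\xi$.
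- In Case II, $e_1$ is at least $\varphi(0.99)>\xi$, and $e_2$ is at most $H(0.99)<\xi$.

Append to $e_1$ or $e_2$ a chain of $i$ copies of $E$ in Case I, or of $H$ in Case II. These blocks have depth $1$, and they respectively preserve or exchange the two sides of $\xi$. We obtain an argument that is strictly on a prescribed side of $\xi$ at step $i$, and strictly on the other side afterwards.

An acyclic QBAF is stationary after $|A|$ steps, so only finitely many strengths occur. Append the same restorer $Q_l$, with $l$ large, to all these QBAFs, and let $t_0$ be its depth. The required properties are finitely many open conditions on the initial strengths, which can therefore be taken rational. ∎

**Proof of item 3.** We reduce from the following problem: given a Boolean circuit $C:\{0,1\}^N\to\{0,1\}^N$, decide whether the sequence $C^i(0)$ is eventually constant. This problem is PSPACE-hard. Indeed, let $C$ perform one step of a halting polynomial-space machine whose initial configuration is encoded by $0$. Let it fix accepting configurations, and flip an extra bit in rejecting ones.

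*Construction.* We use only the gate $\Gamma_1$, of depth $T$. Two layers of it give AND and OR blocks of depth $2T$. An AND of an argument with itself is a *buffer*. A false input forces an AND to be false, and a true input forces an OR to be true, as long as the other input lies in $J$.

Represent bit $l$ by two *registers* $b_l$ and $\bar b_l$, which hold the bit and its negation. By De Morgan's laws, the $l$-th output of $C$ and its negation are computed from the registers by AND/OR circuits $C_l$ and $\bar C_l$ of polynomial size. With two control arguments $e$ and $\bar e$, build the circuits
$$b_l\leftarrow e\wedge C_l,\qquad \bar b_l\leftarrow\bar e\vee\bar C_l.$$
Insert buffers, at least one after each input, so that all paths from the registers and the controls to the outputs have the same length $M$. Then identify the outputs with the registers.

To build the controls, apply Lemma 5 with $W=2T$. For $0\le i<M$, delay the clock with index $i\bmod 2T$ and $\beta=\text{false}$ by $1+\lfloor i/(2T)\rfloor$ buffers. The result is false at step $t_0+2T+i$, is true afterwards, and lies in $J$ from step $2T$ on. Let $e$ be the output of an AND tree over these $M$ signals, with all leaves at the same depth.

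Then, for some $t_1$, the argument $e$ is false at steps $t_1,\dots,t_1+M-1$ and true afterwards. Clocks with $\beta=\text{true}$ and an OR tree give $\bar e$, which has the opposite truth values at the same steps. The whole construction takes polynomial time.

*Correctness.* By (G1), the controls force the registers to encode $0$ at steps $t_1+M,\dots,t_1+2M-1$. By induction, the registers encode $C^i(0)$ at every step $t_1+(i+1)M+r$ with $0\le r<M$. If $C^i(0)$ is not eventually constant, some register is true infinitely often and false infinitely often, so the computation diverges.

Suppose instead that $C^i(0)$ is eventually constant. From some step on, the clocks are stationary and every gate input has a constant truth value. The input sum of each gate then stays in one of the two ranges of (G2).

Let $\varepsilon_t$ be the largest change of a gate output between steps $t$ and $t+1$. For large $t$, each input sum changes by at most $2\varepsilon_t$, so (G3) gives $\varepsilon_{t+T}\le\varepsilon_t/2$. Hence $\sum_t\varepsilon_t<\infty$, and all gate outputs converge. Every argument inside a gate is a continuous function of that gate's inputs a fixed number of steps earlier, so it converges too. ∎
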